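# Consistency of the MOSUM procedure for multiple random change points without extreme value theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kirch and Muhsal proved that a moving sum (MOSUM) procedure consistently estimates the number and the locations of possibly random changes in the mean of a time series. Their proof rests on a Gumbel limit theorem for the maximum of the statistic. We give an elementary proof under the same assumptions. Because the procedure discards short exceedances, the noise needs sharp control at only $O(n/G)$ time points, where $n$ is the sample size and $G$ the bandwidth, and there a union bound suffices. Beyond the assumed invariance principle, only the normal tail bound and the reflection principle are used. The argument also shows that the significance level need not tend to zero: any fixed level gives consistency, as does the smaller threshold $\sqrt{2\log(n/G)}$. A short derivation of convergence rates is included.

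**Keywords:** change point, moving sum statistics, regime switching model, union bound

**AMS Subject Classification 2020:** 62G05; 62G20; 62M10

## 1 Introduction

Multiple change points are commonly estimated either by optimizing a penalized criterion, as in [Yao, 1988], or by combining local tests, as in binary segmentation and its refinements (see [Fryzlewicz, 2014]). The MOSUM procedure of [Antoch et al., 2000] is of the second kind. It compares the means of two adjacent windows of length $G$ and reports one change for every sufficiently long interval on which the standardized difference exceeds a threshold. The main theorem of [Kirch and Muhsal, 2014], their Theorem 3.1, states that this recovers the number and the locations of the changes. It allows for dependent errors, random and increasingly many changes, and a local variance estimator. The journal version of that work is [Eichinger and Kirch, 2018].

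The difficulty lies in the size of the threshold, which is $\sqrt{2\log(n/G)}+O(1)$. The original proof shows that the statistic stays below it at *all* points away from the changes. For this it invokes the Gumbel limit of [Hušková and Slabý, 2001], and hence the extreme value theory of Gaussian processes. The extension to estimating equations in [Kirch and Reckruehm, 2022] follows the same route. The deterministic analysis in [Wu, 2026] also starts from the event that the entire noise process is below the threshold.

Easier arguments are available for larger thresholds. [Fearnhead and Fryzlewicz, 2024] treat Gaussian errors with thresholds above $\sqrt{4\log n}$. [Kirch and Klein, 2021] treat a local maximum rule with thresholds of larger order than $\sqrt{\log(n/G)}$. [Prabashwara et al., 2026] control errors over a grid, for a procedure that tests only on that grid, with a fixed number of changes and a sufficiently large multiplier in the threshold. None of these results covers the thresholds of the theorem above.

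In this paper we prove the full theorem without showing that the noise stays below the threshold. A long exceedance interval must contain a point of a coarse grid. Moreover, an exceedance interval can leave the neighborhood of a change point only through one of its two end points. It is therefore enough to inspect these $O(n/G)$ points, and for so few points the union bound works at the level $\sqrt{2\log(n/G)}$.

That long excursions are rarer than high values is familiar from the theory of sojourn times [Berman, 1992] and from cluster size thresholding [Friston et al., 1994]. We are not aware of an earlier use of this fact for the present theorem. Our treatment of points close to a change (Step 2 of the proof) is that of Kirch and Muhsal. Their results on testing, variance estimation and limit distributions are neither used nor reproved.

Section 2 contains the model and two bounds for the noise. The consistency theorem is stated in Section 3.1 and supplemented by rates in Section 3.2. All proofs are in Section 4.

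## 2 MOSUM statistics for multiple changes

### 2.1 The multiple change model

We observe
$$
X_i=\mu+\sum_{j=1}^{q_n}d_j1_{\{i>k_j\}}+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$
where $0=k_0<k_1<\dots<k_{q_n}<k_{q_n+1}=n$ are integers. The quantities $\mu,q_n,k_j,d_j$ may be random and may depend on $n$. The errors are centered and stationary, with partial sums $S_m=\varepsilon_1+\dots+\varepsilon_m$. We write $d=\min_j|d_j|$, with $d=\infty$ if $q_n=0$.

**Assumption E.1.** The collection $\{q_n,k_j,d_j: j\le q_n\}$ is independent of $\{\varepsilon_i\}$.

**Assumption E.2.** There are $\tau>0$, $\nu>0$ and, possibly on another probability space, a standard Wiener process $W$ such that
$$
S_m-\tau W(m)=O\big(m^{1/(2+\nu)}\big)\quad\text{a.s.}
$$

### 2.2 Signal and noise of the moving sum statistic

The integer bandwidth $G=G(n)$ satisfies the usual condition
$$
\frac nG\to\infty,\qquad \frac{n^{2/(2+\nu)}\log n}{G}\to0 . \tag{2.2}
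$$
Time points $k$ range over $\{G,\dots,n-G\}$. The MOSUM statistic and its noise part are
$$
T_k=\frac1{\sqrt{2G}}\Big(\sum_{i=k+1}^{k+G}X_i-\sum_{i=k-G+1}^{k}X_i\Big),\qquad
Z_k=\frac{S_{k+G}-2S_k+S_{k-G}}{\tau\sqrt{2G}} .
$$
Summing each step in (2.1) over the two windows gives
$$
T_k=\tau Z_k+\frac1{\sqrt{2G}}\sum_{j=1}^{q_n}d_j\,(G-|k-k_j|)_+ . \tag{2.3}
$$
We call $k$ *quiet* if $|k-k_j|\ge G$ for all $j=1,\dots,q_n$. At such points $T_k=\tau Z_k$. Throughout,
$$
a_n=\sqrt{2\log(n/G)} .
$$

**Lemma 2.1.** *Assume E.2 and (2.2).*

*a) For every fixed $C>0$, uniformly over deterministic sets $K$ of at most $Cn/G$ time points,*
$$
P\Big(\max_{k\in K}|Z_k|\ge a_n-1/a_n\Big)\to0 .
$$

*b) $P\big(\max_{G\le k\le n-G}|Z_k|\le5a_n\big)\to1$.*

## 3 Estimating the number and locations of the changes

### 3.1 Consistency

Let $\hat\tau_k=\hat\tau_{k,n}$ be estimators of $\tau$ and let $D_n$ be a deterministic threshold. Fix $0<\eta<1/2$. A point $k$ is *significant* if
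$$
|T_k|/\hat\tau_k\ge D_n .
$$
A *run* is a maximal set $\{v,\dots,w\}$ of consecutive significant points, and it is *long* if $w-v\ge\eta G$. The estimator $\hat q_n$ is the number of long runs. The estimator $\hat k_j$ is a maximizer of $|T_k|/\hat\tau_k$ over the $j$-th long run from the left.

We impose the conditions of [Kirch and Muhsal, 2014], namely their (2.6)–(2.9) and the variance condition in their Theorem 3.1:
$$
P\Big(\min_{0\le j\le q_n}(k_{j+1}-k_j)>2G\Big)\to1,\qquad P\Big(\min_k\hat\tau_k>0\Big)\to1, \tag{3.1}
$$
$$
\frac1{d^2}=o_P\Big(\frac G{\log(n/G)}\Big),\qquad \max_k\hat\tau_k^2=o_P\Big(\frac{Gd^2}{\log(n/G)}\Big), \tag{3.2}
$$
$$
\max_{k\text{ quiet}}|\hat\tau_k^2-\tau^2|=o_P\Big(\frac1{\log(n/G)}\Big). \tag{3.3}
$$

**Theorem 3.1.** *Assume E.1, E.2, (2.2) and (3.1)–(3.3). Suppose that*
$$
D_n\ge a_n\ \text{ for all large } n,\qquad D_n=O(a_n). \tag{3.4}
$$
*Then, as $n\to\infty$,*

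*a) $P(\hat q_n=q_n)\to1$,*

*b) $P\big(\max_{1\le j\le q_n}|\hat k_j1_{\{j\le\hat q_n\}}-k_j|\ge G\big)\to0$.*

**Remark 3.1.** a) Kirch and Muhsal use the asymptotic critical value at level $\alpha_n$, which in our notation is
$$
D_n=a_n+\frac{\frac12\log\log(n/G)+\log\frac32-\frac12\log\pi+c_{\alpha_n}}{a_n},\qquad c_\alpha=-\log\log\frac1{\sqrt{1-\alpha}} .
$$
They assume $\alpha_n\to0$ and $c_{\alpha_n}=O(a_n)$. The numerator is then eventually positive and is $O(a_n)$, so (3.4) holds. Hence Theorem 3.1 contains their theorem.

b) Condition (3.4) also holds for every fixed level $\alpha\in(0,1)$, and for $D_n=a_n$. These cases are out of reach of any proof that excludes all significant quiet points. Indeed, if there is no change, the Gumbel limit shows that such points exist with limiting probability $\alpha$ and $1$, respectively.

### 3.2 Rates of convergence

This subsection is not needed for Theorem 3.1. Let $\tilde k_j$ be a maximizer of $|T_k|$ over the $j$-th long run. If $\hat\tau_k$ does not depend on $k$, this is the estimator $\hat k_j$.

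**Assumption E.3.** There are $\gamma>2$ and $C_0>0$ such that $E|\sum_{i=\ell+1}^u\varepsilon_i|^\gamma\le C_0(u-\ell)^{\gamma/2}$ for all integers $\ell<u$.

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, assume E.3 and $P(d\ge\delta_n)\to1$ for constants $\delta_n>0$. The following bounds hold uniformly in $j\geq1$ and $\xi\ge1$, with $C_1$ depending only on $C_0$ and $\gamma$.*

*a) $P\big(j\le q_n,\ |\tilde k_j1_{\{j\le\hat q_n\}}-k_j|\ge\xi\big)\le C_1\delta_n^{-\gamma}\xi^{-\gamma/2}+o(1)$.*

*b) If $P(q_n>Q_n)\to0$ for constants $Q_n$, then*
$$
P\Big(\max_{1\le j\le q_n}|\tilde k_j1_{\{j\le\hat q_n\}}-k_j|\ge\xi\Big)\le C_1Q_n\delta_n^{-\gamma}\xi^{-\gamma/2}+o(1).
$$

**Remark 3.2.** Theorem 3.2 of the preprint [Kirch and Muhsal, 2014] states these rates for $\hat k_j$ with a general $\hat\tau_k$. In that generality they fail. Take i.i.d. standard normal errors, $G=\lfloor\sqrt n\rfloor$, and one change with $k_1=\lfloor n/2\rfloor$ and $d_1=1$. Put $\hat\tau_k=1$, except for $\hat\tau_{k^*}=1/4$ at $k^*=k_1+\lfloor G/2\rfloor$. All the assumptions hold. By (2.3) and Lemma 2.1 b), with probability tending to one, $|T_k|/\hat\tau_k$ is at least $2\sqrt{G/2}-20a_n$ at $k^*$ and at most $\sqrt{G/2}+5a_n$ elsewhere. Hence $P(\hat k_1-k_1=\lfloor G/2\rfloor)\to1$.

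[Kirch and Reckruehm, 2022] likewise derive rates with a scale that is constant on each run. For particular local estimators they refer to Remark 3.2 and Corollary 3.1 of [Eichinger and Kirch, 2018].

## 4 Proofs

Throughout, $n$ is large, and "with high probability" means with probability tending to one.

### 4.1 Proofs of Section 2

**Proof of Lemma 2.1.** Let $N$ be standard normal and put $p_n=P(|N|\ge a_n-2/a_n)$. From $P(|N|\ge x)\le e^{-x^2/2}/x$ and $e^{-a_n^2/2}=G/n$ we get
$$
\frac nG\,p_n\le\frac{e^2}{a_n-2/a_n}\to0 . \tag{4.1}
$$
Both assertions concern only the law of the errors, so we may work on the space of E.2. Each variable
$$
Y_k=\frac{W(k+G)-2W(k)+W(k-G)}{\sqrt{2G}}
$$
is standard normal. By E.2, (2.2) and $a_n^2\le2\log n$, we have $\max_k|Z_k-Y_k|=O_P(n^{1/(2+\nu)}/\sqrt G)=o_P(1/a_n)$. Thus, with high probability,
$$
\max_k|Z_k-Y_k|\le1/a_n . \tag{4.2}
$$

a) By (4.2) and the union bound, the probability is at most $C(n/G)p_n+o(1)$, where the $o(1)$ does not depend on $K$. Now apply (4.1).

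b) We use the standard blocking argument (cf. [Csörgő and Révész, 1981], Chapter 1). By the reflection principle, the inequality
$$
\sup_{0\le t\le G}|W(iG+t)-W(iG)|\le a_n\sqrt G
$$
fails for a given $i$ with probability at most $2P(|N|\ge a_n)\le2p_n$. By (4.1) it holds for all $0\le i\le n/G$ with high probability. An increment of $W$ over a subinterval of $[0,n]$ of length $G$ is a signed sum of three increments of the displayed form. Hence $\max_k|Y_k|\le6a_n/\sqrt2<4.5\,a_n$, and (4.2) gives the claim. ∎

### 4.2 Proofs of Section 3

**Proof of Theorem 3.1.** We may restrict attention to the two events in (3.1). The open intervals $I_j=(k_j-G,k_j+G)$, $1\le j\le q_n$, are then disjoint. Their end points are quiet time points, and $q_n\le n/(2G)$.

Define the set of *checkpoints*
$$
K=\{k_j\pm G:1\le j\le q_n\}\ \cup\ \{\text{quiet multiples of }\lceil\eta G\rceil\}.
$$
It consists of at most $(1+1/\eta)\,n/G$ points, all of them quiet.

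*Step 1: With high probability no checkpoint is significant.* Since $|\hat\tau_k-\tau|\le|\hat\tau_k^2-\tau^2|/\tau$, condition (3.3) shows that with high probability $\hat\tau_k/\tau\ge1-a_n^{-2}$ at all quiet points. A significant checkpoint $k$ then satisfies
$$
|Z_k|\ge D_n\hat\tau_k/\tau\ge a_n-1/a_n .
$$
The set $K$ and the spacing event in (3.1) are determined by the change points, which are independent of the errors by E.1. Conditioning on the change points and applying Lemma 2.1 a) proves the claim.

*Step 2: With high probability all $k$ with $|k-k_j|\le(1-\eta)G$ for some $1\le j\le q_n$ are significant.* At such a point only the $j$-th term of the sum in (2.3) is nonzero. By Lemma 2.1 b), with high probability all these points satisfy
$$
|T_k|-D_n\hat\tau_k\ \ge\ \eta\,d\sqrt{G/2}-5\tau a_n-D_n\max_\ell\hat\tau_\ell .
$$
By (3.2) and $D_n=O(a_n)$, the last two terms are $o_P(d\sqrt G)$. So the right-hand side is positive with high probability.

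*Step 3: On the events of Steps 1 and 2, the long runs are exactly the runs through $k_1,\dots,k_{q_n}$.* The run through $k_j$ is long, because Step 2 gives $w-v\ge2\lfloor(1-\eta)G\rfloor\ge G-1\ge\eta G$. It avoids the checkpoints $k_j\pm G$ and therefore lies in $I_j$. In particular, these $q_n$ runs are distinct.

Conversely, any long run $\{v,\dots,w\}$ contains a multiple of $\lceil\eta G\rceil$. This point is significant, so it is not a checkpoint, so it lies in some $I_j$. As the run avoids $k_j\pm G$, it is contained in $I_j$. Suppose it were not the run through $k_j$. By Step 2 it would then lie on one side of $k_j$, within $\{k:(1-\eta)G<|k-k_j|<G\}$. This gives $w-v<\eta G$, a contradiction.

Thus, with high probability, $\hat q_n=q_n$ and the $j$-th long run lies in $I_j$ for every $j$. This proves a) and b). ∎

**Proof of Theorem 3.2.** Extend $S_m$ to $m\in\mathbb Z$ by $S_m-S_{m-1}=\varepsilon_m$, and put $R_m=S_{m+G}-2S_m+S_{m-G}$. Let $A_n$ be the event that the events in (3.1) and in Steps 1 and 2 occur, that $d\ge\delta_n$, and that $\max_{G\le k\le n-G}|R_k|<dG/2$. By Lemma 2.1 b) and (3.2), $P(A_n)\to1$.

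Work on $A_n$, fix $j\le q_n$, and suppose $d_j>0$, the other case being symmetric. By (2.3),
$$
\sqrt{2G}\,T_k=d_j(G-|k-k_j|)+R_k>-d_jG/2\quad(k\in I_j),\qquad \sqrt{2G}\,T_{k_j}>d_jG/2 .
$$
By Step 3, $\tilde k_j\in I_j$ and $|T_{\tilde k_j}|\ge|T_{k_j}|$. The display therefore forces $T_{\tilde k_j}\ge T_{k_j}$, and hence
$$
\delta_n|\tilde k_j-k_j|\le|R_{\tilde k_j}-R_{k_j}| . \tag{4.3}
$$

We finish with the classical devices of dyadic chaining and peeling (cf. [Móricz, 1976] and [van der Vaart and Wellner, 1996], Section 3.2). Fix $m\in\mathbb Z$ and an integer $r\ge0$. For $0\le s\le r$, partition $(m-2^r,m+2^r]$ into $2^{r-s+1}$ blocks of length $2^s$. If $|h|\le2^r$, then $S_{m+h}-S_m$ is, up to sign, a sum of errors over at most one block of each length. Bound the largest block sum at each level by the $\ell^\gamma$-norm of all block sums at that level. Then E.3 and $\gamma>2$ give
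$$
\Big\|\max_{|h|\le2^r}|S_{m+h}-S_m|\Big\|_{L^\gamma}\le\sum_{s=0}^r\big(2^{r-s+1}C_0\,2^{s\gamma/2}\big)^{1/\gamma}\le C_2\,2^{r/2},
$$
where $C_2$ depends only on $C_0$ and $\gamma$. The same bound holds for $R$ with $4C_2$ in place of $C_2$. Splitting according to $2^{r-1}<|h|\le2^r$ and using Markov's inequality, we obtain
$$
P\big(\exists\,|h|\ge\xi:\ |R_{m+h}-R_m|\ge\delta_n|h|\big)\le\sum_{r:\,2^r\ge\xi}\Big(\frac{4C_2\,2^{r/2}}{\delta_n2^{r-1}}\Big)^\gamma\le C_1\delta_n^{-\gamma}\xi^{-\gamma/2}.
$$
By E.1 this bound applies with $m=k_j$, conditionally on the changes. Together with (4.3) it yields
$$
P\big(A_n,\ j\le q_n,\ |\tilde k_j-k_j|\ge\xi\big)\le C_1\delta_n^{-\gamma}\xi^{-\gamma/2}.
$$
Adding $P(A_n^c)$ proves a). Summing over $j\le Q_n$ and then adding $P(A_n^c)+P(q_n>Q_n)$ proves b). ∎

## References

[Antoch et al., 2000] Antoch, J., Hušková, M. and Jarušková, D. Change point detection. Lecture notes, 5th IASC Summer School.

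[Berman, 1992] Berman, S. M. *Sojourns and Extremes of Stochastic Processes*. Wadsworth & Brooks/Cole.

[Csörgő and Révész, 1981] Csörgő, M. and Révész, P. *Strong Approximations in Probability and Statistics*. Academic Press.

[Eichinger and Kirch, 2018] Eichinger, B. and Kirch, C. A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24, 526–564.

[Fearnhead and Fryzlewicz, 2024] Fearnhead, P. and Fryzlewicz, P. The multiple change-in-Gaussian-mean problem. arXiv:2405.06796.

[Friston et al., 1994] Friston, K. J., Worsley, K. J., Frackowiak, R. S. J., Mazziotta, J. C. and Evans, A. C. Assessing the significance of focal activations using their spatial extent. *Human Brain Mapping* 1, 210–220.

[Fryzlewicz, 2014] Fryzlewicz, P. Wild binary segmentation for multiple change-point detection. *Ann. Statist.* 42, 2243–2281.

[Hušková and Slabý, 2001] Hušková, M. and Slabý, A. Permutation tests for multiple changes. *Kybernetika* 37, 605–622.

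[Kirch and Klein, 2021] Kirch, C. and Klein, P. Moving sum data segmentation for stochastic processes based on invariance. arXiv:2101.04651.

[Kirch and Muhsal, 2014] Kirch, C. and Muhsal, B. A MOSUM procedure for the estimation of multiple random change points. Preprint, January 9, 2014.

[Kirch and Reckruehm, 2022] Kirch, C. and Reckruehm, K. Data segmentation for time series based on a general moving sum approach. arXiv:2207.07396.

[Móricz, 1976] Móricz, F. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. verw. Gebiete* 35, 299–314.

[Prabashwara et al., 2026] Prabashwara, A., Menéndez, P., Hodgkinson, L. and Lee, S. SCAN: Sequentially detecting change-points via adaptive nonparametric inference. arXiv:2608.28110.

[van der Vaart and Wellner, 1996] van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer.

[Wu, 2026] Wu, W. B. Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

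[Yao, 1988] Yao, Y.-C. Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* 6, 181–189.
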